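# Heat kernel fits for density landscapes on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on a sphere, a projective space, or any product of these with a Euclidean space, every positive mixture of heat kernels is touched from below at each point by a multiple of one heat kernel with the same time parameter. This answers a question of E. and J. Carlsson for these spaces, and yields density filtered complexes on them. It also gives the optimal form of Hamilton's matrix Harnack inequality there, at every time. The property fails on hyperbolic spaces and on some flat tori.

## 1 Introduction

Let $M$ be a complete Riemannian manifold, let $p_t(x,z)$ be the heat kernel of $\partial_t=\Delta$, and let

$$f(x)=\int_M p_t(x,z)\,d\mu(z)$$

for a nonzero finite positive measure $\mu$ with compact support. If $\mu$ is the empirical measure of a point cloud, then $f$ is its diffusion density estimator. A *fit* of $f$ at $y$ is a function $b\,p_t(\cdot,z)$ such that

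$$b\,p_t(x,z)\le f(x)\ \text{ for all } x\in M,\qquad b\,p_t(y,z)=f(y).$$

We say that $M$ has the *fit property* at time $t$ if every such $f$ has a fit at every point.

E. and J. Carlsson [4, Lemma 3.1] proved the fit property for $\mathbb R^m$. It lets them replace a sum of kernels by a maximum of kernels, and so model the superlevel sets of $f$ by a nerve. They ask how far it extends to diffusion estimators on manifolds, having in mind their data on $S^4$.

In $\mathbb R^m$, the function $z\mapsto\log p_t(x,z)-\log p_t(y,z)$ is affine. On a sphere this structure is lost, and the kernel has no closed form. Moreover, $z\mapsto\nabla_y\log p_t(y,z)$ folds the sphere onto a ball, so first order data does not determine the center.

Recall that the two-point homogeneous spaces are the Euclidean spaces, the spheres, and the real, complex, quaternionic and octonionic projective and hyperbolic spaces.

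**Theorem A.** *Let $M$ be a finite product of two-point homogeneous spaces, with arbitrary scalings. If no factor is hyperbolic, then $M$ has the fit property at every $t>0$. For the center one can take the solution $z$ of*

$$\nabla_y\log p_t(y,z)=\nabla\log f(y)\tag{1}$$

*that is nearest to $y$. If some factor is hyperbolic, then the fit property fails at every $t>0$.*

Thus the value and gradient of $f$ at one point give a lower bound on all of $M$. The bound cannot be improved anywhere, since it is itself a mixture with that value and gradient. Comparing Hessians gives the following.

**Corollary B.** *Let $M$ be a product of spheres and projective spaces, and let $f$ be a positive solution of the heat equation on $M\times(0,\infty)$. At each $(y,t)$, with $z$ as in (1),*

$$\nabla^2\log f(y)\ \ge\ \nabla_y^2\log p_t(y,z).$$

*For every $t$ and every possible value of $\nabla\log f(y)$, equality holds for some solution.*

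Hamilton [8] proved $\nabla^2\log f\ge-1/2t$ on these spaces, refining the Li–Yau inequality [13]. Improvements of the trace inequality under positive curvature appear in [1]. Every lower bound for the Hessian or its trace in terms of $t$ and $\nabla\log f$ on these spaces is dominated by Corollary B.

The proof for one compact factor has four steps. Write $p_t=e^{-F(\theta)}$, where $\theta$ is the distance, and put $v=F'$.

1. As a function of $\cos^2\theta$, the kernel has only negative zeros.
2. Together with a chain of maximum principles, this shows that $-v''/v$ is nonnegative and nondecreasing.
3. We deduce that, before the fold, the Hessian of $F$ is a concave matrix function of its gradient.
4. We compare the two sheets of the fold and apply Jensen's inequality.

The closest earlier result is due to Carlsson and DePaul [5], who obtained fits on the sphere for the kernel $\max(x\cdot z,0)^r$. Their proof uses a restriction property special to that kernel.

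In the language of optimal transport, step 3 says that the cost $-\log p_t$ has nonnegative cross-curvature before the fold. For the squared distance, which is the limit $t\to0$, this is due to Kim and McCann [9] on spheres and to Lebedeva, Petrunin and Zolotov [10] on quotients of compact groups. The passage from cross-curvature to convexity in step 4 adapts [9, 7], and the formulas in step 3 are of the kind computed by Lee and Li [11]. Yu and Zhao [21] observed that inequalities of Li–Yau type can be tested on the heat kernel. The known estimates for our kernels [17] hold up to multiplicative constants, whereas we need the sign of an expression involving four derivatives.

Section 3 proves the positive results and constructs the complexes. Section 4 gives the obstructions, and a substitute for Theorem A on all compact normal homogeneous spaces.

## 2 Notation and preliminaries

### 2.1 Rank one symmetric spaces

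Let $M$ be a sphere or projective space of real dimension $n\ge1$; see [3] for the facts below. Rescaling the metric only rescales time, so we take the diameter, which equals the injectivity radius, to be $\pi/2$.

For a unit vector $E$, the operator $R(\cdot,E)E$ on $E^\perp$ has eigenvalue $4$ with multiplicity $q$, and eigenvalue $1$ with multiplicity $n-1-q$. Here $q=n-1$ for the sphere, and $q=0,1,3,7$ for the projective spaces. Put

$$N=n+q,\qquad s=\cos\theta,\qquad u=s^2,\qquad D=s\partial_s=2u\partial_u .$$

Primes always denote derivatives in $\theta$. A function of $\theta=d(\cdot,z)$ is smooth on $M$ exactly when it is smooth in $u\in[0,1]$. On such functions

$$\Delta=\partial_\theta^2+m\,\partial_\theta=4u(1-u)\partial_u^2+2\big(q+1-(N+1)u\big)\partial_u,$$

where $m=(n-1-q)\cot\theta+2q\cot2\theta$. The Hessian of $F(\theta)$, with $v=F'$, has eigenvalues

$$v',\qquad v\cot\theta,\qquad 2v\cot2\theta\tag{2}$$

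on the radial line and on the eigenspaces of curvature $1$ and $4$ respectively.

### 2.2 Functions with negative zeros

Let $\mathcal P$ be the class of nonconstant functions

$$k(u)=k(0)\,e^{\alpha u}\prod_j(1+u/a_j),\qquad k(0)>0,\quad\alpha\ge0,\quad a_j>0,\quad\sum_j a_j^{-1}<\infty .$$

By Laguerre's theorem [12, Ch. VIII], these are the nonconstant locally uniform limits of polynomials with negative zeros that are positive at $0$. The bound $|k(u)|\le k(0)\exp(|u|k_u(0)/k(0))$ shows that $\mathcal P$ is also closed under $C^1[0,1]$ limits that are positive and nonconstant.

To $k\in\mathcal P$ we attach $v=-k'/k$ and

$$\ell=\frac{k_u}{k},\quad \sigma=\frac{k_s}{k},\quad \tau=s\sigma,\quad \nu=D\log\sigma,\quad \chi=D\nu,\quad U=\frac{\sigma_{ss}}{\sigma},\quad W=\frac{v''}{v}.$$

Thus $v=\sigma\sin\theta=\ell\sin2\theta$ and $\tau=2u\ell$. Since $\ell>0$, the functions $\ell,\tau,\nu,\chi,U,W$ are smooth in $u\in[0,1]$. Differentiation gives

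$$uU=\chi-\nu(1-\nu),\qquad W=-1-3\nu+(1-u)U,\qquad v'/v=\cot\theta-\nu\tan\theta.\tag{3}$$

Write $\sigma=\sum_{j\ge0}\sigma_j$, with $\sigma_0=2\alpha s$ and $\sigma_j=2s/(a_j+u)$. Put $T_0=1$ and $T_j=(a_j-u)/(a_j+u)$, so that $D\sigma_j=T_j\sigma_j$ and $DT_j=T_j^2-1$. Let $T\in[-1,1]$ take the value $T_j$ with probability $\sigma_j/\sigma$. Then

$$\begin{gathered}\nu=\mathbb E T,\qquad \chi=2\mathbb ET^2-1-\nu^2,\qquad -uU=\mathbb E\big[(1-T)(1+2T)\big],\\ s^3\sigma_{sss}/\sigma=3\,\mathbb E\big[(1-T)(1-2T^2)\big],\qquad \tau\ge1-T_j,\qquad \tau(1-\nu)=\sum_j(1-T_j)^2 .\end{gathered}\tag{4}$$

### 2.3 Two elementary tools

We use the maximum principle in the following form. Let $Z$ be smooth on $[0,1]\times[0,t_1]$, with $Z(\cdot,0)\ge0$. Suppose there is a constant $K$ such that $Z_t\ge KZ$ wherever $Z(\cdot,t)$ attains a negative minimum. Then $Z\ge0$, as one sees by minimizing $e^{-(K+1)t}Z$.

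If $\phi_t=4u(1-u)\phi_{uu}+\beta\phi_u+r$, then at a minimum of $Z=\phi_u$ on $[0,1]$ we have

$$Z_t\ge(\beta+4-8u)Z_u+\beta_uZ+r_u.\tag{5}$$

The first term on the right is nonnegative if $\beta\ge0$ at $u=0$ and $\beta\le0$ at $u=1$.

Second, for $0<\theta<\pi/2$ the quantity $g=\sin\theta/\theta$ satisfies

$$3g\le2+s,\qquad 2g^2\le1+sg,\qquad 1+s\le g^2+g.\tag{6}$$

The first is the Cusa–Huygens inequality. It gives $1+sg-2g^2\ge(1-g)^2$, and hence the second. The third is Wilker's inequality $(\sin x/x)^2+\tan x/x\ge2$ at $x=\theta/2$. See [16].

## 3 Fitting a heat kernel

In Sections 3.1–3.3, $M$ is as in Section 2.1.

### 3.1 The profile of the heat kernel

**Lemma 3.1.** *The heat flow on $M$ preserves $\mathcal P$.*

*Proof.* By Section 2.2, it suffices to show that $e^{t\Delta}$ preserves the polynomials in $u$ of degree at most $J$ whose zeros lie in $(-\infty,0]$. By the Lie product formula, we may treat $m\partial_\theta$ and $\partial_\theta^2$ separately.

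The flow of $m\partial_\theta=(2q-2(N-1)u)\partial_u$ substitutes $c_1u+c_2$ for $u$, with $c_1>0$ and $c_2\ge0$. This preserves the class.

For $\partial_\theta^2$ we use an idea of Pólya [18]. Let $A_\eta k(\theta)=\frac12(k(\theta+\eta)+k(\theta-\eta))$, so that $e^{t\partial_\theta^2}=\lim_{l\to\infty}(A_{\sqrt{2t/l}})^l$. Since $\cos^2\theta+\sinh^2\delta=\cos(\theta+i\delta)\cos(\theta-i\delta)$, a nonconstant $k$ in our class is a multiple of a product of at most $2J$ factors $\cos(\theta+i\delta_j)$, with $\delta_j$ real.

Let $0<\eta<\pi/4J$, and suppose $A_\eta k(\theta)=0$ for a complex $\theta$. Then $|k(\theta+\eta)|=|k(\theta-\eta)|$. The identity $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$ forces $\operatorname{Re}\theta\in\frac\pi2\mathbb Z$. If $\operatorname{Re}\theta=0$, each factor of $k(\theta\pm\eta)$ has argument at most $\eta$ in absolute value. Both products then have positive real part, a contradiction. By periodicity $\operatorname{Re}\theta\in\frac\pi2+\pi\mathbb Z$, which means $u\le0$. ∎

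Let $\mathcal B=\partial_s^2+qs^{-1}\partial_s$ and $\lambda=\mathcal Bk/k$.

**Lemma 3.2.** *Let $k$ solve the heat equation with initial value in $\mathcal P$. Consider the conditions*

$$\text{(i) }\lambda_u\le0,\qquad\text{(ii) }\nu_u\le0,\qquad\text{(iii) }W_u\ge0,\qquad\text{(iv) }W\le0.$$

*If the first $j$ of them hold initially, they hold at all times.*

*Proof.* **(i)** We have $\Delta=\mathcal B-D^2-(N-1)D$ and $\mathcal BD=(D+2)\mathcal B$. Hence $(\mathcal Bk)_t=(\Delta-4D-2N-2)\mathcal Bk$, and

$$\lambda_t=\Delta\lambda+8u\big((1-u)\ell-1\big)\lambda_u-(4\tau+2N+2)\lambda .$$

Here $\lambda\ge0$, because $k$ has nonnegative Taylor coefficients, and $D\tau=(1+\nu)\tau\ge0$. So (5) and the maximum principle apply to $\phi=-\lambda$.

**(ii)** We have $\lambda=u^{-1}\tau(\nu+\tau+q)$ and $k_t/k=\lambda-\tau(\nu+\tau+N)$. Applying $D$ gives $\tau_t/\tau=E_1/u-E_2$, where

$$E_1=\frac{uD\lambda}{\tau}=\chi-(1-\nu)(\nu+q)+2\nu\tau,\qquad E_2=\chi+(1+\nu)(\nu+N+2\tau).$$

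Since $\chi=D^2\log\tau$, we get $\chi_t=u^{-1}(D-2)^2E_1-D^2E_2$. Expanding,

$$\chi_t=\Big(\frac1u-1\Big)D^2\chi+\beta D\chi+K\chi-\frac{2(1-\nu)}u\Big[2(\nu+q)-\nu\tau(1-\nu)\Big]-2(1+\nu)^3\tau .$$

Here $K$ is a polynomial in $1/u,\nu,\tau,\chi$, and $\beta=u^{-1}(2\nu+2\tau+q-5)-(2\nu+2\tau+N+1)$, which equals $-n-6$ at $u=1$.

Consider a positive maximum of $\chi(\cdot,t)$. Some $T_j$ is negative there, since otherwise $\chi\le2\nu-1-\nu^2\le0$. So $2u\ell=\tau>1$. On a bounded time interval, this keeps $u$ away from $0$ and bounds $K$. The two derivative terms are nonpositive, so it remains to see that the bracket is nonnegative.

If $\nu\ge0$, then (i) gives $E_1\le0$, so $2\nu\tau\le\nu+q$, which suffices. If $\nu<0$, then $uU>0$ by (3), so some $T_j<-1/2$ by (4). Then $\tau(1-\nu)>9/4$, which again suffices.

**(iii)** The function $v$ satisfies $v_t=v''-2vv'+(mv)'$. If $E=v_t/v$, then $W_t=E''+2(v'/v)E'$. Under this rule, the terms $-2vv'$, $(v\cot\theta)'$ and $(2v\cot2\theta)'$ of $v_t$ contribute respectively

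$$-2vW'-6v'W,\qquad W'\cot\theta-2U,\qquad 2W'\cot2\theta-8\ell_{uu}/\ell .$$

(The second term varies $\sigma$ by $-\sigma-D\sigma$, and one applies (3). The third is the same computation in the angle $2\theta$, with $\ell$ in place of $\sigma$.) Therefore

$$W_t=W''+\Big(\frac{2v'}v+m-2v\Big)W'+r,\qquad r=-6v'W-2(n-1-q)U-8q\frac{\ell_{uu}}\ell.\tag{7}$$

In the variable $u$ this has the form used in (5). The drift $\beta$ is smooth, and equals $6+2q$ at $u=0$ and $-2n-4$ at $u=1$.

Put $S_i=\sum_j(a_j+u)^{-i}$. Then $\ell^2(\ell_{uu}/\ell)_u=2S_2S_3-6(\alpha+S_1)S_4\le0$, because $S_2S_3\le S_1S_4$. Also $(v')_u=-\ell W$. So with $Z=W_u$,

$$r_u\ge-6v'Z+6\ell W^2-2(n-1-q)U_u .$$

We must control $U_u$ at a negative minimum $Z(u_0)$. Let $\Gamma=-U-3\nu_u$. Differentiating the first two identities in (3) gives

$$Z=(1-u)U_u+\Gamma,\qquad \Gamma_u=-\tfrac52U_u+\tfrac3{2u}\big[\Gamma+(4+2\nu)\nu_u\big].$$

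The bracket must vanish at $u=0$, so $\Gamma(0)\ge0$ by (ii). Again by (ii), $\Gamma_u<-\frac52U_u$ wherever $\Gamma<0$.

We claim that $\Gamma\ge Z(u_0)$ on $[0,1]$. This holds at both ends, as $\Gamma(1)=Z(1)$. At an interior minimum of $\Gamma$ below $Z(u_0)$ we would have $U_u<0$, and then $Z<\Gamma<Z(u_0)$, which is absurd.

If $u_0<1$, the claim gives $U_u(u_0)\le0$. If $u_0=1$, then $Z_u\le0$ and $Z_u=\Gamma_u-U_u\le-\frac72U_u$ there. So $-2(n-1-q)U_u\ge\frac47(n-1-q)Z_u$, which is absorbed by the first term $-(2n+8)Z_u$ of (5). In both cases $Z_t\ge(\beta_u-6v')Z$, and (iii) follows.

**(iv)** By (iii) we need only consider $u=1$. There $W=-1-3\nu$ and $0\le Z=-\frac52U-\frac32\nu(1-\nu)$. If $W>0$, then $\nu<0$, so $-U\le\frac25Z$. Since $v'=2\ell>0$ at this point, (7) gives $W_t\le-(2n+4)Z+\frac45(n-1-q)Z\le0$. Thus $W$ cannot become positive. ∎

**Proposition 3.1.** *For every $t>0$, the heat kernel of $M$ lies in $\mathcal P$, and $-v''/v$ is nonnegative and nondecreasing in $\theta\in(0,\pi/2)$.*

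*Proof.* We start with the circle $\mathbb R/\pi\mathbb Z$, where $n=1$ and $q=0$. Let $\vartheta_\epsilon$ be its heat kernel. The functions $\cosh(Ks)$ lie in $\mathcal P$, with $\lambda=K^2$ and $\nu=2Ks/\sinh2Ks$, so they satisfy (i) and (ii). After normalization they tend to a point mass as $K\to\infty$. Hence $\vartheta_\epsilon\in\mathcal P$ satisfies (i) and (ii).

For the theta function $\vartheta_\epsilon$ we have the classical formula $v'=\wp+\text{const}$. Here $\wp$ is the Weierstrass function with periods $\pi$ and $4i\epsilon$, evaluated at $\theta+\pi/2+2i\epsilon$. Thus $v''=\wp'$ has no zero in $(0,\pi/2)$. Since $v$ is positive there and vanishes at the ends, $v''<0$, which is (iv).

From $\wp'''=12\wp\wp'$ we obtain

$$(v^2W')'=-vv''\,(W-12\wp).$$

Suppose $W'>0$ on some maximal interval. Then $v^2W'$ is positive inside it and zero at its ends, so its derivative is positive at one point and negative at a later one. This is impossible, because $W-12\wp$ increases on the interval. So (iii) holds.

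Now regard $\vartheta_\epsilon(d(\cdot,z))$ as initial data on $M$. Conditions (ii)–(iv) do not involve $n$ or $q$. Condition (i) persists, since $\lambda$ only gains the nonincreasing term $2q\ell$. Lemmas 3.1 and 3.2 therefore apply. As $\epsilon\to0$ the normalized data tend to $\delta_z$, and the solutions at time $t$ converge smoothly to $p_t(\cdot,z)$. ∎

From now on, $v$ belongs to the heat kernel at a fixed time $t$. It is analytic, positive and concave on $(0,\pi/2)$, and vanishes at both ends. So $v'$ has a single zero $\theta_*$. We write $v_*=v(\theta_*)$.

### 3.2 A scalar inequality

For $0<\theta<\theta_*$ put $h_0=v'/v$, $w_0=-v''/v$, and

$$h=h_0\sin\theta,\qquad w=w_0\sin^2\theta,\qquad C=1+sh-2h^2,\qquad P=w+2h(h-s).$$

**Lemma 3.3.** *We have $0<h<1$, $C\ge0$, $P\ge0$, and*

$$2h\,|1-h^2-w|\le P+\sqrt{Cw(w+h^2)}.\tag{8}$$

*Proof.* Concavity of $v$ gives $0<h\le g$. By (6), $C-(1-h)^2=h(2+s-3h)\ge0$. We first prove three bounds:

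$$w\ge(g-h)(2g+h),\tag{9}$$

$$w\le C+(1-s^2)(1-sh)/s^2,\tag{10}$$

$$h\le g-s^3w^2/18\quad\text{if } s<1/2.\tag{11}$$

With $X=\theta\sqrt{w_0(\theta)}$, inequality (9) reads $X^2\ge2-\theta h_0-(\theta h_0)^2$. This is clear if $X\ge\pi/2$. Otherwise, monotonicity of $w_0$ and Sturm comparison give $\theta h_0\ge X\cot X$, and we apply the second inequality of (6) at the angle $X$.

For (10), Jensen's inequality in (4) gives $-uU\le(1-\nu)(1+2\nu)$. Insert this in the formula for $W$ in (3), and substitute $\nu=s(s-h)/(1-s^2)$.

For (11), differentiation of (3) gives, at every angle,

$$w_0'=\tan^3\theta\,\big(s^3\sigma_{sss}/\sigma-\nu uU\big)+\tan\theta\,\big(-5uU-3\nu(1-\nu)\big).$$

On $[-1,1]$ we have $(1-T)(1-2T^2)\le9/8$ and $-2\le(1-T)(1+2T)\le9/8$. So the first parenthesis is at most $27/8+2<6$. The second is at most $(1-\nu)(5+7\nu)<6$. Hence $w_0'\le\Lambda:=6/s^3$ on all of $(0,\theta]$. Likewise $w_0(\theta)\le4+\frac98\tan^2\theta\le4/s^2$, so $l:=w_0(\theta)/\Lambda\le2s/3<\theta/3$.

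The function $e=1/\theta-h_0$ satisfies $(\theta^2e)'=\theta^2(w_0+e^2)$. Therefore

$$\theta^2e\ge\int_0^l(\theta^2-2\theta r)\,\Lambda(l-r)\,dr\ge\tfrac13\theta^2\Lambda l^2 .$$

Thus $g-h=e\sin\theta\ge s^3w_0^2\sin\theta/18\ge s^3w^2/18$, which is (11).

Since $s\le g$, (9) gives $P\ge(g-h)(2g-h)\ge0$. By (6) and (9),

$$2h(1+s-h-h^2)\le2h(g-h)(1+g+h)\le(1+2h)(g-h)(2g+h)\le(1+2h)w .$$

This rearranges to $2h(1-h^2-w)\le P$.

The other half of (8) is the inequality

$$Y:=(2h-1)w-\sqrt{Cw(w+h^2)}\ \le\ 2h\big(1-s+h(1-h)\big).\tag{12}$$

Let $\kappa=6h-4-s$, so that $(2h-1)^2-C=h\kappa$. If $\kappa\le0$, then $Y\le0$. So assume $\kappa>0$. Since $2h-1+\sqrt C\ge h$, and using (6),

$$0<2h-1-\sqrt C\le\kappa\le s .$$

Suppose $s<1/2$. Then (11) improves the last bound to $\kappa\le s-s^3w^2/3$. Hence $Y\le\kappa w\le sw-(sw)^3/3\le2/3$. As $h>2/3$, this is at most $2h(1-s)$.

Suppose $s\ge1/2$, so that $h>3/4$. If $w\le C$, the square root in (12) is at least $hw$, and $Y\le0$. Otherwise write $w=C+\delta$. Then $w(w+h^2)\ge(C+\delta)(h^2+\delta)\ge(h\sqrt C+\delta)^2$. Together with (10), this gives

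$$Y\le(2h-1-\sqrt C)\,\delta\le(1-s)\,\frac{1+s}s\,(1-sh)\le\tfrac{15}8(1-s).$$

Since $1-h\ge(1-s)/3$, the right side of (12) is at least $2h(1+h/3)(1-s)\ge\frac{15}8(1-s)$. ∎

### 3.3 Convexity in gradient coordinates

Let $c=-\log p_t$, and define $V_y(z)=-\nabla_yc(y,z)\in T_yM$. If $z=\exp_y(\theta E)$ with $|E|=1$ and $\theta\le\pi/2$, then $V_y(z)=v(\theta)E$. So $V_y$ maps the closed ball of radius $\theta_*$ homeomorphically onto $\{|V|\le v_*\}$, and is a diffeomorphism of the interiors. Let $z_y$ be the inverse of this restriction, and let $H(V)$ be the Hessian of $c(\cdot,z_y(V))$ at $y$.

**Lemma 3.4.** *For each $\xi\in T_yM$, the function $V\mapsto\langle H(V)\xi,\xi\rangle$ is concave on $\{|V|\le v_*\}$.*

*Proof.* Let $\rho=|V|=v(\theta)$, $A=v'$, $B=v\cot\theta$ and $\gamma=(A-B)/\rho^2$. Since $2v\cot2\theta=B-\rho^2/B$, (2) gives

$$H=H_0-\Pi(V)/B,\qquad H_0=BI+\gamma VV^{\mathsf T},\qquad\Pi(V)=\tfrac13\big(R(\cdot,V)V-|V|^2I+VV^{\mathsf T}\big).$$

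Here $\Pi(V)$ is $|V|^2$ times the projection onto the eigenspace of curvature $4$.

Take $0<\rho<v_*$, and split vectors into a component along $V$ and a perpendicular part. The second derivative of $\langle H_0\xi,\xi\rangle$ in a direction $\eta$ is a sum of six terms. The last column below follows from $\partial_\rho=(v')^{-1}\partial_\theta$ and $h_0'=-w_0-h_0^2$.

| Term | Coefficient | Coefficient times $-v'\sin^2\theta$ |
|---|---|---|
| $\xi_1^2\eta_1^2$ | $A_{\rho\rho}$ | $Q:=(w_0/h_0)'\sin^2\theta$ |
| $\xi_1^2\lVert\eta_\perp\rVert^2$ | $A_\rho/\rho-2\gamma$ | $P$ |
| $\eta_1^2\lVert\xi_\perp\rVert^2$ | $B_{\rho\rho}$ | $P/h^2$ |
| $\lVert\xi_\perp\rVert^2\lVert\eta_\perp\rVert^2$ | $B_\rho/\rho$ | $1-sh$ |
| $\langle\xi_\perp,\eta_\perp\rangle^2$ | $2\gamma$ | $-2h(h-s)$ |
| $\xi_1\eta_1\langle\xi_\perp,\eta_\perp\rangle$ | $4(\rho\gamma)_\rho$ | $-4(1-h^2-w)$ |

Since $w_0'\ge0$, we have $Q\ge w(w+h^2)/h^2$. Put $a=|\xi_1\eta_1|$ and $b=|\langle\xi_\perp,\eta_\perp\rangle|$. By the Cauchy–Schwarz and AM–GM inequalities, the form given by the last column is at least

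$$Qa^2+Cb^2+\big(2P/h-4|1-h^2-w|\big)ab .$$

This is nonnegative by (8). As $H_0$ is smooth at the origin, it is concave.

The table also shows that $B$ is nonincreasing and concave in $\rho$. So it is a positive concave function of $V$. Now $\langle\Pi(V)\xi,\xi\rangle$ is a nonnegative quadratic form in $V$, and such a form divided by a positive concave function is convex. ∎

**Proposition 3.2.** *Fix $x,y\in M$, and let $L(z)=c(y,z)-c(x,z)$. Then $\tilde L=L\circ z_y$ is convex, and $L(z)\ge\tilde L(V_y(z))$ for all $z\in M$.*

*Proof.* Let $z(r)=z_y(V+r\eta)$ with $|V|<v_*$, and write $z=z(0)$. Evaluating all $r$-derivatives at $0$, define

$$\Psi(x')=\frac{d^2}{dr^2}c(x',z(r)),\qquad\Phi(V')=\langle H(V')\dot z,\dot z\rangle-\langle V',\nabla_r\dot z\rangle$$

for $x'\in M$ and $V'\in T_zM$ with $|V'|\le v_*$. By Lemma 3.4, $\Phi$ is concave. By the chain rule, $\Psi(x')=\Phi(V_z(x'))$ if $d(x',z)\le\theta_*$.

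If $d(x',z)>\theta_*$, move $x'$ toward $z$ along a minimizing geodesic until $v$ returns to the same value. This leaves $V_z(x')$ unchanged and increases each eigenvalue in (2). So $\Psi\le\Phi\circ V_z$ on all of $M$, the cut locus being covered by continuity.

Now $\nabla\Psi(y)=-\frac{d^2}{dr^2}(V+r\eta)=0$. Since $d(y,z)<\theta_*$, the vector $V_z(y)$ is a critical point of $\Phi$, and hence a maximum. Thus $\Psi(x)\le\Psi(y)$, which says that $\tilde L$ is convex.

The second statement is an equality when $d(y,z)\le\theta_*$. Otherwise let $\theta_2=d(y,z)$ and $z'=z_y(V_y(z))$. Then $z'$ lies on a minimizing geodesic from $y$ to $z$, at the distance $\theta_1<\theta_*$ with $v(\theta_1)=v(\theta_2)$. The difference $c(x,z)-c(x,z')$ is at most the integral of $v$ over an interval of length at most $d(z,z')=\theta_2-\theta_1$. Among such intervals, the superlevel set $[\theta_1,\theta_2]$ of $v$ has the largest integral, namely $c(y,z)-c(y,z')$. So $L(z)\ge L(z')$. ∎

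### 3.4 The fit

*Proof of the positive part of Theorem A.* Proposition 3.2 also holds in Euclidean space, where $V_y(z)=(z-y)/2t$ and $\tilde L$ is affine. On a product, $L$ is a sum over the factors and $V_y$ acts factor by factor. So the proposition holds on $M$, and the domain of $z_y$ is convex.

Consider the probability measure $d\pi(w)=p_t(y,w)\,d\mu(w)/f(y)$. Then $V:=\int V_y(w)\,d\pi(w)=\nabla\log f(y)$. Let $z=z_y(V)$, which is the solution of (1) nearest to $y$. For any $x$, Jensen's inequality gives

$$\frac{f(x)}{f(y)}=\int e^{L(w)}d\pi(w)\ge\int e^{\tilde L(V_y(w))}d\pi(w)\ge e^{\tilde L(V)}=\frac{p_t(x,z)}{p_t(y,z)} .$$

So $b=f(y)/p_t(y,z)$ gives a fit. ∎

*Proof of Corollary B.* A positive solution has constant mass, so it has the form $\int p_t\,d\mu$ for a weak limit $\mu$ of its values as $t\to0$. By Theorem A, $\log f-\log p_t(\cdot,z)$ has a minimum at $y$. Equality holds for the solution $p_t(\cdot,z)$. ∎

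### 3.5 Density filtered complexes

Let $M$ be a product of spheres and projective spaces, let $\mu$ be a probability measure, and fix $0<\epsilon<1$. We select landmarks as in [4]. Start with $\hat f=0$. While some $y$ has $\hat f(y)<e^{-\epsilon}f(y)$, replace $\hat f$ by its maximum with the fit at $y$.

For the resulting function $\hat f=\max_ib_ip_t(\cdot,z_i)$, let $X(a)$ be the nerve of the sets $\Omega_i(a)=\{b_ip_t(\cdot,z_i)>e^{-a}\}$. Let $a_0$ be the least value of $c(x,z)$ over pairs that are at least half a diameter apart in some factor. It grows like $1/t$ as $t\to0$.

**Corollary 3.1.** *The procedure stops after $O(\epsilon^{-\dim M/2})$ steps, with a constant depending only on $M$ and $t$. For $a+\epsilon\le a_0$ there are maps*

$$H_*(X(a))\to H_*(\{f>e^{-a}\})\to H_*(X(a+\epsilon))$$

*that interleave the two persistence modules in this range.*

*Proof.* The difference between $\log f$ and the logarithm of the fit at $y$ vanishes to first order at $y$. Its Hessian is bounded in terms of $M$ and $t$. So the selected points $y$ are separated by a constant times $\sqrt\epsilon$.

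Integrating $b_ip_t(\cdot,z_i)\le f$ gives $b_i\le1$. For $a\le a_0$, the set $\Omega_i(a)$ therefore lies in a product of open balls of normalized radius $\pi/4$, which is strongly convex. The eigenvalues (2) are positive there, since $v'/v\ge\cot\theta-\tan\theta$. So each $\Omega_i(a)$ is strongly convex. Apply the functorial nerve theorem [2] to the inclusions $\{\hat f>e^{-a}\}\subset\{f>e^{-a}\}\subset\{\hat f>e^{-a-\epsilon}\}$. ∎

## 4 Other manifolds

### 4.1 Curvature obstructions

*Proof of the negative part of Theorem A.* The fit property passes to factors: take a product of $\mu$ with a point mass, and restrict the fit to a slice. So let $M$ be hyperbolic, scaled to have curvature at most $-1$.

Here $v>0$ on $(0,\infty)$ by [6], and $v$ is unbounded because $p_t$ has Gaussian decay. Let $f=p_t(\cdot,z_+)+p_t(\cdot,z_-)$, where $z_\pm=\exp_y(\pm rE)$ and $|E|=1$. Then $\nabla f(y)=0$, so a fit at $y$ must be centered at $y$. For a unit vector $\xi\perp E$ this requires

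$$-v'(0)\le\nabla^2\log f(\xi,\xi)\le-v(r),$$

which is false for suitable $r$. ∎

**Proposition 4.1.** *If a closed manifold has the fit property along a sequence $t\to0$, then its sectional curvature is nonnegative.*

*Proof.* Let $E,E'\in T_yM$ be orthonormal, let $r$ be small, and put $z_\pm=\exp_y(\pm rE)$. Fit $f=\sum_\pm p_t(\cdot,z_\pm)/p_t(y,z_\pm)$ at $y$, and let $z$ be a limit point of the centers. Write $\delta_z(x)=d(y,z)^2-d(x,z)^2$. Varadhan's uniform limit $-4t\log p_t\to d^2$ [20] gives

$$\delta_z\le\max(\delta_{z_+},\delta_{z_-}).$$

First variation at $y$ shows that any minimizing velocity from $y$ to $z$ lies in the segment $[-rE,rE]$. So $z$ is close to $y$. Away from the cut locus, $2t\nabla_y\log p_t(y,z)\to\exp_y^{-1}z$ locally uniformly [15]. Passing to the limit in (1) gives $z=y$.

At $x=\exp_y(rE')$ we now have $\min_\pm d(x,z_\pm)^2\le2r^2$. But $d(x,z_\pm)^2=2r^2-\frac13\sec(E,E')r^4+O(r^5)$. ∎

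### 4.2 A flat torus

For products of circles, it is noted in [4] that one can apply the Euclidean lemma on the universal cover. This gives a fit by a Gaussian, while Theorem A gives a fit by the heat kernel of the torus. The distinction matters, as the next example shows.

**Example 4.1.** The flat torus $M=\{x\in(\mathbb R/2\pi\mathbb Z)^{14}:\sum x_j=0\}$ fails the fit property for all large $t$.

Its first nonconstant eigenspace is spanned by the functions $e^{\pm ix_j}$. So, with $\delta=e^{-13t/14}$,

$$\operatorname{vol}(M)\,p_t(x,z)=1+2\delta\sum_j\cos(x_j-z_j)+o(\delta).$$

Let $\phi=\pi/14$, and choose signs $\varepsilon_j$, eight positive and six negative. Let $\mu$ be uniform on the two points $w^\pm\in M$ with $w^\pm_j=\varepsilon_j\pi/2\pm\phi$. Suppose fits at $0$ exist along a sequence $t\to\infty$. For a limit point $z$ of their centers, the function

$$\sum_j\big(\varepsilon_j\cos\phi\,\sin x_j-\cos(x_j-z_j)\big)$$

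is then minimized on $M$ at $x=0$.

Write $z_j=\varepsilon_j(\pi/2-\phi_j)$ with $|\phi_j|\le\pi$. The first order condition is $\cos\phi_j=\cos\phi+\varepsilon_j\Lambda$ for some $\Lambda$. Both signs occur, so $|\Lambda|\le1-\cos\phi$. Hence $\cos\phi_j\ge2\cos\phi-1$, which gives $|\phi_j|\le\frac32\phi$.

Testing the points $x=\pi(e_i+e_j)$ gives $\sin\phi_i+\sin\phi_j\ge0$ for $i\ne j$, so at most one $\phi_j$ is negative. Therefore $|\sum\varepsilon_j\phi_j|\le9\cdot\frac32\phi<\pi$. Then $\sum z_j=\pi-\sum\varepsilon_j\phi_j\notin2\pi\mathbb Z$, contradicting $z\in M$.

### 4.3 Normal homogeneous spaces

If the fit is allowed to be a geodesic Gaussian, then it exists on a much larger class, which includes compact groups and Grassmannians. The proof uses the Cameron–Martin formula and the description of a compact group as a quotient of Hilbert space [19]. That description was applied to the squared distance cost in [10].

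**Proposition 4.2.** *Let $M=G/K$, with the metric induced by a bi-invariant metric on a compact connected Lie group $G$. Put $V=\nabla\log f(y)$ and $z=\exp_y(2tV)$. Then*

$$f(x)\ge f(y)\exp\big(t|V|^2-d(x,z)^2/4t\big)$$

*for all $x$, with equality at $x=y$.*

*Proof.* First let $M=G$ and $y=e$. By approximation we may assume $f=e^{t\Delta}\varphi$, with $\varphi$ smooth and positive. Let $B$ be standard Brownian motion in $\mathfrak g$. For $a\in L^2([0,2t],\mathfrak g)$, solve $dg^a=g^aa\,dr$ and $dX^a=X^a\circ(dB+a\,dr)$ starting from $e$.

The process $X^a(g^a)^{-1}$ is driven by $\operatorname{Ad}_{g^a}dB$, so it is a Brownian motion on $G$. By the Cameron–Martin formula,

$$f(g^a_{2t})=\mathbb E\,\varphi(X^a_{2t})=\mathbb E\Big[\varphi(X^0_{2t})\,e^{\int\langle a,dB\rangle-\|a\|^2/2}\Big].$$

Weight Wiener measure by $\varphi(X^0_{2t})/f(e)$. Differentiating at $a=0$ shows that the weighted mean of $\int\langle a,dB\rangle$ is $\int\langle a,V\rangle dr$. Jensen's inequality then gives

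$$f(g^a_{2t})\ge f(e)\exp\big(t|V|^2-\|a-V\|^2/2\big).$$

Choose $a$ so that $g^a_r=\gamma(r)\exp(rV)$, where $\gamma:[0,2t]\to G$ is a minimizing geodesic from $e$ to $xz^{-1}$. Then $g^a_{2t}=x$ and $\|a-V\|^2=d(x,z)^2/2t$, which proves the inequality.

For $G/K$, heat solutions pull back to $G$, because the fibers are totally geodesic. Apply the group case at the lift of $x$ nearest to the lifted center. Equality at $y$ follows from $d(y,z)\le2t|V|$. ∎

## 5 Conclusions and future directions

We have determined which products of two-point homogeneous spaces have the fit property, and obtained optimal Harnack inequalities and density filtered complexes on the compact ones. Three questions remain.

- We do not have a classification among all closed manifolds. Nonnegative curvature is necessary for the fit property to hold at all times, by Proposition 4.1. It is not sufficient, even among symmetric spaces, by Example 4.1. Grassmannians are a natural next case.
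- Example 4.1 uses large times. We do not know whether every compact symmetric space has the fit property for small $t$.
- Corollary 3.1 uses the full nerve. A smaller complex, like the alpha complex of [4], would require control of the intersections of the cells on which one kernel dominates.
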